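\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Large covariance matrix estimation by spectral losses:\\ a characterization of the log-det heuristics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the sparse residual covariance of an approximate factor model by $\ell_1$-penalized spectral losses of the sample covariance matrix. This class contains the Frobenius loss with a nuclear norm penalty and the log-det heuristics of Bernardi and Farn\`e. We prove that, when the dimension $p$ equals the sample size and the residuals may have heavy elliptical tails, the log-det loss is the only uniformly consistent member of the class. It recovers the sparsity pattern and attains the Gaussian minimax rate $\sqrt{\ln(p)/p}$, up to an unidentified scale and isotropic shift. No residual moments are needed, and there may be any number of factors with random loadings and no eigengap. Every other loss is inconsistent for every deterministic choice of its eigenvalue threshold, and cannot beat the rate $p^{-1/3}$ even if second moments are bounded.
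\end{abstract}

\section{Introduction}

\subsection{Motivation}

In an approximate factor model, the covariance matrix is the sum of a factor component and a sparse residual component $S^*$. A standard single-step estimator fits both to the sample covariance matrix $\Sigma_n$ by solving
\begin{equation}\label{fro}
\min_{L,S}\ \tfrac12\|\Sigma_n-L-S\|_F^2+\tau\|L\|_*+\rho\|S\|_1
\end{equation}
over symmetric matrices (Luo, 2011; Agarwal et al., 2012; Farn\`e and Montanari, 2020; see also Chandrasekaran et al., 2012).

Bernardi and Farn\`e (2022) replaced the first term by $\frac12\ln\det(I+\Delta\Delta^\top)$, where $\Delta$ is the fitting error, in order to control its eigenvalues. Their comparison theorem states that the error bound does not increase. The rates they obtain for the two losses coincide, although their Student's $t$ simulations slightly favour the log-det loss. This leaves two questions. Can the loss change what is statistically achievable? And among the many functions that damp large eigenvalues, is there a reason to choose this one?

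\subsection{Approach}

Minimizing \eqref{fro} over $L$ leaves Huber's function applied to the eigenvalues of $(\Sigma_n-S)/\tau$. We therefore study, for a general function $\phi$, the problem
\begin{equation}\label{obj}
\min_{S=S^\top,\ \|S\|_{1,v}\le R}\ \Ll_\phi(S)+\rho\sum_{i\ne j}|S_{ij}|,
\qquad \Ll_\phi(S)=\tr\phi(\Sigma_n/\tau-S).
\end{equation}
The log-det heuristics is the case $\phi(x)=\frac12\ln(1+x^2)$. It needs no explicit low rank term, because it discounts the factors by itself. Equivalently, one may keep that term with a nuclear norm weight above $\sup|\phi'|=1/2$, which forces it to vanish.

Bernardi and Farn\`e work where $\Delta$ is small and the loss is nearly quadratic. We allow $\Delta$ to have many large eigenvalues and use a different property, namely that the gradient is the real part of a single resolvent:
\[
\Delta(I+\Delta^2)^{-1}=\re\,(\Delta-\ii I)^{-1}.
\]
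In outline, $\Sigma_n/\tau$ acts inside this resolvent like $m_1I+m_2S^*$, for two complex numbers that absorb the factors and the tails. At $S=\re(m_1)I+\re(m_2)S^*$ the resolvent is then purely imaginary, so the gradient vanishes. For any other loss, a term proportional to $(S^*)^2$ survives and distorts the estimate.

\subsection{Contribution}

We answer both questions. The log-det estimator attains the Gaussian minimax rate under very weak conditions on tails and factor strengths, and proximal gradient descent finds it despite nonconvexity. Every other admissible loss fails, including \eqref{fro}. To our knowledge, neither this characterization nor a separation in rates between the two heuristics was previously known.

For comparison, the bounds of Bernardi and Farn\`e (2022) require finitely many factors, each with eigenvalue of larger order than $\sqrt p$. Under $2(1+\delta)$ moments their rate contains $p^{2/(1+\delta)}/\sqrt n$, although they do not assume ellipticity. POET (Fan et al., 2013) assumes pervasive factors. Optimal rates for elliptical data are known with no factors (Goes et al., 2020) or with a few pervasive ones (Fan et al., 2018; Ding and Zheng, 2024). Those methods reweight individual observations, whereas \eqref{obj} sees only $\Sigma_n$.

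The closest positive result we know is RSVP (Shah et al., 2020), which estimates $S^*$ up to scale under arbitrary elliptical tails and a small eigengap. It allows $O(n/\ln p)$ factors, and its bound contains a bias term $n/p$. A subsampled version reduces the bias, but uses individual observations and pays $\sqrt{r/p}$ for $r$ factors. Our bound contains neither term.

The tools are borrowed. Gaussian integration by parts for resolvents is classical (Pastur and Shcherbina, 2011), and resolvents of elliptical samples were studied by El Karoui (2009). The optimization step adapts the primal-dual arguments of Ravikumar et al.\ (2011) and Loh and Wainwright (2017).

\subsection{Paper structure}

Section \ref{found} gives the model and the characterization. Sections \ref{pos} and \ref{neg} state its two halves in general form. Section \ref{comp} concerns computation and Section \ref{concl} concludes. Appendix \ref{appA} contains the probabilistic estimates, and Appendix \ref{appB} the remaining proofs.

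\textbf{Notation.} For a matrix $A$, the spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. The element-wise norms are $\|A\|_\infty$ and $\|A\|_1$. The largest absolute column sum is $\|A\|_{1,v}$, and the largest number of non-zeros in a column is $\|A\|_{0,v}$. For vectors, $\|v\|$ is the Euclidean norm and $e_j$ is a canonical basis vector. Transposition does not conjugate.

\section{Theoretical foundations}\label{found}

\subsection{Model definition}

We observe $\Sigma_n=n^{-1}\sum_{k=1}^n x_kx_k^\top$, where
\begin{equation}\label{mod}
x_k=B_0g_k+Bf_k+\xi_k\epsilon_k\in\R^p .
\end{equation}
The vectors $\epsilon_k$ are independent $N(0,S^*)$. The loading matrix $B_0$ is deterministic. The $p\times r$ loading matrix $B$ has independent $N(0,1)$ entries and is independent of the $\epsilon_k$. The number $r\ge0$ is unrestricted. The factor scores $g_k,f_k$ and the scales $\xi_k$ are unknown and deterministic. By conditioning, they may also be random and independent of $B$ and the $\epsilon_k$.

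The scale of $S^*$ is confounded with the $\xi_k$. Moreover, $Bf_k$ is white noise when the $f_k$ are orthonormal, so a multiple of the identity can be moved between the last two terms of \eqref{mod}. We measure accuracy modulo these two indeterminacies.

\begin{definition}\label{rec}
A matrix $\wh S$ \emph{recovers $S^*$ within $\eta$} if $\wh S_{ij}=0$ whenever $S^*_{ij}=0$, and
$\|(\wh S-aI)/c-S^*\|_\infty\le\eta$ for some $a\in\R$ and $c>0$.
\end{definition}

If the non-zero off-diagonal entries of $S^*$ exceed $\eta$ in modulus, this implies exact recovery of the off-diagonal sign pattern.

\subsection{Factorial structure}

Fix $K\ge2$, $M\ge1$ and a small $\varepsilon_*>0$. For a degree bound $d$, put $m=\min(n,p/d)$. Let $P_0$ be the orthogonal projector onto the range of $B_0$.

\begin{assumption}\label{sparse}
$\|S^*\|_{0,v}\le d$, $\|S^*\|_{1,v}\le K$ and $S^*\succeq I/K$.
\end{assumption}

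\begin{assumption}\label{factors}
$\max_j\|P_0e_j\|^2\le\sqrt m/p$ and
$n^{-1}\sum_k\bigl(\|B_0g_k\|^2/p+\|f_k\|^2\bigr)\le K$.
\end{assumption}

\begin{assumption}\label{tails}
There is a set $\mathcal O$ of at most $\varepsilon_*m$ observations such that $\xi_k^2\le M$ for $k\notin\mathcal O$, and $1\le n^{-1}\sum_{k\notin\mathcal O}\xi_k^2\le2$.
\end{assumption}

Assumption \ref{factors} asks for incoherent deterministic loadings and a bounded average factor variance. Pervasive and arbitrarily weak factors may coexist, and the factor component may have full rank.

Assumption \ref{tails} leaves the scales in $\mathcal O$ free. Suppose that $m$ is of order $n$ and the $\xi_k$ are i.i.d.\ from a fixed law not concentrated at zero. After multiplying the data by a constant, the assumption then holds for some $M$ with probability tending to one. Multivariate $t$ residuals with any degrees of freedom are thus included.

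\subsection{Spectral losses}

\begin{definition}
An even $C^1$ function $\phi$ with $\phi(0)=0$ is \emph{admissible} if its score $\psi=\phi'$ is bounded, Lipschitz, non-negative on $[0,\infty)$, of class $C^2$ outside a finite set not containing $0$, and normalized by $\psi'(0)=1$. It is a \emph{log-det loss} if $\phi(x)=(2b)^{-1}\ln(1+bx^2)$ for some $b>0$.
\end{definition}

The Huber, pseudo-Huber, Tukey, Hampel and Welsch losses are admissible. In \eqref{obj}, the radius $R$ is a fixed positive number, and $R=\infty$ is allowed when $\phi$ is convex. A \emph{solution} of \eqref{obj} is a stationary point whose objective value does not exceed that of $S=0$. Every global minimizer is a solution.

\subsection{Main results}

\begin{theorem}\label{simple}
Let $n=p$ be a large multiple of $3$, let $d=3$, and let $\varepsilon_*=\varepsilon_*(K)$ be as in Theorem \ref{upper}. Let $\mathcal C(M)$ be the class of models satisfying Assumptions \ref{sparse}--\ref{tails}, and let $\phi$ be admissible.
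\begin{enumerate}
\item[(i)] If $\phi$ is a log-det loss, then for every $M$ there are deterministic $\tau,\rho,R$ with the following property. In every model of $\mathcal C(M)$, with probability at least $1-p^{-2}$, the solution of \eqref{obj} is unique and recovers $S^*$ within $O(\sqrt{\ln(p)/p})$.
\item[(ii)] Otherwise, for every $R$ there are $M$ and $\eta>0$, independent of $p$, with the following property. For every $\tau$ there is a model in $\mathcal C(M)$ in which, with probability at least $0.9$, no solution for any $\rho\ge0$ recovers $S^*$ within $\eta$.
\end{enumerate}
\end{theorem}

Since $b$ can be set to $1$ by rescaling, Theorem \ref{simple} is a special case of Theorems \ref{upper} and \ref{lower}.

\section{Algebraic and parametric consistency}\label{pos}

\begin{theorem}\label{upper}
Let $\phi(x)=\frac12\ln(1+x^2)$. There are positive constants $\varepsilon_*,R,C_1,C_2$, depending only on $K$, with the following property. Suppose that Assumptions \ref{sparse}--\ref{tails} hold, $p\ge2$, $m\ge C_2\ln p$ and $p\ge C_2d^2\ln p$. Set
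\[
\theta=\varepsilon_*m/p,\qquad \tau=M/\theta,\qquad \rho=C_1\sqrt{\theta\ln(p)/p}.
\]
Then, with probability at least $1-p^{-2}$, problem \eqref{obj} has exactly one stationary point $\wh S$, and $\wh S$ recovers $S^*$ within
\[
C_2M\sqrt{\ln(p)/m}.
\]
If $r=0$, one can take $a=0$ in Definition \ref{rec}.
\end{theorem}

The error in spectral norm is at most $d$ times this bound. The tuning does not involve the number of factors or their strengths.

\begin{remark}
For $p\gtrsim dn$ the rate is $\sqrt{\ln(p)/n}$. For $d\ge2$, this is minimax even with Gaussian data and no factors. Indeed, consider the $\lfloor p/2\rfloor$ matrices $I+h(e_{2j-1}e_{2j}^\top+e_{2j}e_{2j-1}^\top)$. The corresponding samples have Kullback--Leibler divergence $-\frac n2\ln(1-h^2)$ from $N(0,I)^{\otimes n}$. Recovery within $h/3$ identifies $j$, which Fano's inequality rules out when $h$ is a small multiple of $\sqrt{\ln(p)/n}$.
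\end{remark}

\section{Inconsistency of the other losses}\label{neg}

The coefficient of the unwanted term $(S^*)^2$ turns out to be
\[
\mathcal B_\psi(x)=x\psi'(x)+\psi(x)-2\psi(x)^2/x .
\]

\begin{proposition}\label{ode}
If $\phi$ is admissible and is not a log-det loss, there is $x>0$ near which $\psi$ is $C^2$, with $\psi(x)>0$ and $\mathcal B_\psi(x)\ne0$.
\end{proposition}

\paragraph{Proof} Let $(0,x^*)$ be the maximal interval starting at zero on which $\psi>0$. If the claim fails, then $(1/(x\psi))'=-2/x^3$ there, except at finitely many points. By continuity, $\psi(x)=x/(1+bx^2)$ on $(0,x^*)$ for one constant $b$. This expression cannot tend to zero at a finite $x^*$, so $x^*=\infty$. Boundedness gives $b>0$, and evenness determines $\phi$. \qed

\medskip
One residual covariance defeats all the other losses. Let
\begin{equation}\label{hard}
S^*=I_{p/3}\otimes S_0,\qquad
S_0=I_3+\frac1{10}\begin{pmatrix}0&1&2\\1&0&3\\2&3&0\end{pmatrix}.
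\end{equation}
It satisfies Assumption \ref{sparse} with $d=3$ and $K=2$.

\begin{theorem}\label{lower}
Let $\phi$ be admissible and not a log-det loss. Fix $R$, $\varepsilon_*>0$ and $\beta>0$. Consider model \eqref{mod} with no factors and with $S^*$ as in \eqref{hard}. There are $M,\eta>0$ such that the following hold for all large $n=p$ divisible by $3$ and all $\tau>0$.
\begin{enumerate}
\item[(i)] There are scales satisfying Assumption \ref{tails} for which
\[
\Pp\bigl(\text{for some $\rho\ge0$, some solution of \eqref{obj} recovers $S^*$ within $\eta$}\bigr)\le\beta .
\]
\item[(ii)] There are scales satisfying Assumption \ref{tails} and $n^{-1}\sum_{k=1}^n\xi_k^2\le M^2$ for which the same bound holds with $\eta p^{-1/3}$ in place of $\eta$.
\end{enumerate}
\end{theorem}

Part (ii) reflects a trade-off. Under bounded second moments, a fraction of order $1/\tau$ of the observations can produce eigenvalues at the scale of the threshold. They cause a bias of order $1/\tau$ and a noise of order $\sqrt{\tau/p}$. The log-det loss has no such bias, so it can keep $\tau$ bounded.

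\begin{corollary}\label{cor}
Conclusions (i) and (ii) also hold for:
\begin{enumerate}
\item[(a)] the sparse component of any minimizer of \eqref{fro}, with or without the constraint $L\succeq0$, and with or without a penalty on the diagonal;
\item[(b)] the filtered matrix $\psi(\Sigma_n/\tau)$, for any admissible loss, even if the support requirement in Definition \ref{rec} is dropped.
\end{enumerate}
\end{corollary}

Part (b) includes the log-det score itself. Damping the sample eigenvalues once is therefore not enough: the cancellation requires fitting $S$ inside the loss.

\section{Computation}\label{comp}

By \eqref{diff} below, the gradient of the log-det loss is $1$-Lipschitz in Frobenius norm. Every limit point of proximal gradient descent for \eqref{obj} with step $1/2$ is therefore stationary (Beck, 2017, Chapter 10). The feasible set is compact. On the event of Theorem \ref{upper}, the iterates thus converge to $\wh S$ from every feasible starting point.

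\section{Conclusions}\label{concl}

The log-det heuristics is singled out among admissible spectral losses by a differential equation, which expresses the absence of high-dimensional bias. With heavy tails, this makes it consistent where the nuclear norm estimator is not. With bounded second moments, it is polynomially more accurate.

The results have limits. The lower bounds allow any data-dependent $\rho$, but they treat $\tau$ as deterministic. They do not cover discontinuous scores or methods that use individual observations. The upper bound uses elliptical residuals and Gaussian loadings for the high rank component. We do not claim that it is optimal when $p\ll dn$, and we do not estimate the latent rank.

\appendix

\section{Probabilistic guarantees}\label{appA}

We work under the conditions of Theorem \ref{upper}. Here $C$ depends only on $K$. We choose $C_1$ large and $R$ small, then $\varepsilon_*$ small, and finally $C_2$ large. With $\rho_0=\sqrt{\theta\ln(p)/p}$, we may then assume that $p$ is large, that $\rk B_0\le\sqrt m\le p/10$, and that
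\begin{equation}\label{sizes}
\frac1\tau\le\theta\le\frac{\varepsilon_*}d,\qquad
\max\Bigl(\frac1p,\max_j\|P_0e_j\|^2\Bigr)\le\rho_0\le\theta,\qquad d\rho\le\sqrt\theta .
\end{equation}
We use standard bounds for Gaussian matrices and quadratic forms (Vershynin, 2018). We also use the following inequality for smooth functions of a standard Gaussian vector (Pisier, 1986):
\begin{equation}\label{pisier}
\|F-\E F\|_{L^q}\le C\sqrt q\,\bigl\|\,\|\nabla F\|\,\bigr\|_{L^q},\qquad q\ge2 .
\end{equation}

Put $X=(n\tau)^{-1/2}[x_1\cdots x_n]$, so that $XX^\top=\Sigma_n/\tau$. Then
\[
X=X_0+U,\qquad P_0X_0=X_0,\qquad U=\sum_{s=1}^2\Psi_s^{1/2}Z_s\Lambda_s .
\]
Here $X_0$ is deterministic, the $Z_s$ are independent standard Gaussian matrices, $\Psi_1=I$, $\Psi_2=S^*$, $\Lambda_1=(n\tau)^{-1/2}[f_1\cdots f_n]$ and $\Lambda_2=(n\tau)^{-1/2}\mathrm{diag}(\xi_k)$. Define
\[
\Gamma=\sum_s\Lambda_s^\top\Lambda_s,\qquad J=(I+X^\top X)^{1/2},\qquad \Pi=J^{-1}X^\top .
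\]
Note that $\|\Pi\|_2\le1$. The first lemma removes all dependence on the largest scales.

\begin{lemma}\label{design}
There is a random $\kappa\ge1$, with $\|\kappa\|_{L^q}\le C$ for $q\le p/8$, such that
\[
\|\Lambda_sJ^{-1}\|_2\le\kappa/\sqrt p,\qquad \|\Lambda_sJ^{-1}\|_F\le C\kappa\sqrt\theta .
\]
For $q\le20\ln p$, each $\|\Pi e_j\|$ has $L^q$ norm at most $C\sqrt\theta$. With probability at least $1-p^{-3}$,
\begin{equation}\label{rip}
\|\Pi v\|^2\le C\theta\|v\|^2+C\rho_0\|v\|_1^2\quad\text{for all }v\in\R^p .
\end{equation}
\end{lemma}

\paragraph{Proof} Let $\wt\Gamma=\Gamma(I+p\Gamma)^{-1}$ and $\wt U=(I-P_0)U(I+p\Gamma)^{-1/2}$. The matrix $\Gamma$ is the sum of two positive semidefinite matrices, one of rank at most $\theta p$ and one of trace at most $(K+2)/\tau$. Hence $\|\wt\Gamma\|_2\le1/p$ and $\tr\wt\Gamma\le C\theta$. The covariance of $\mathrm{vec}\,\wt U$ lies between $K^{-1}$ and $K$ times $\wt\Gamma\otimes(I-P_0)$. In particular, $\Pp(\|\wt U\|_2>t)\le e^{-pt^2/C}$ for $t\ge C$.

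Let $\mathcal V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $1/p$. Its dimension is at most $2p\tr\wt\Gamma\le p/10$. Let $\sigma$ be the minimum of $\|\wt Uu\|$ over unit vectors $u\in\mathcal V$, with $\sigma=1$ if $\mathcal V=\{0\}$. For each such $u$, the covariance of $\wt Uu$ dominates $(I-P_0)/(2Kp)$. A Gaussian small ball bound and a $t^2$-net give, for $t\le1/C$,
\[
\Pp(\sigma\le t)\le(3/t^2)^{p/10}(Ct)^{9p/10}+\Pp(\|\wt U\|_2>1/t)\le t^{p/2}.
\]
Thus $\kappa=2+2(1+\|\wt U\|_2)/\sigma$ has the stated moments.

Given $w\in\R^n$, split $(I+p\Gamma)^{1/2}w=u_1+u_2$ along $\mathcal V$ and $\mathcal V^\perp$. Then $\|u_2\|\le\sqrt2\|w\|$ and $\wt U(u_1+u_2)=(I-P_0)Xw$. Therefore $\sigma\|u_1\|\le\|Xw\|+\sqrt2\|\wt U\|_2\|w\|$, which yields
\[
\|(I+p\Gamma)^{1/2}J^{-1}\|_2\le\kappa .
\]
The first two claims follow, since $\Lambda_s^\top\Lambda_s\preceq\Gamma$. We also obtain
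\[
\|\Pi v\|\le\|P_0v\|+\kappa\|\wt U^\top v\|\le\sqrt{\rho_0}\,\|v\|_1+\kappa\|\wt U^\top v\| .
\]
For a fixed unit $v$, the Gaussian quadratic form $\|\wt U^\top v\|^2$ has mean at most $C\theta$. With probability at least $1-2e^{-t}$, it deviates from its mean by at most $C(\sqrt{\theta t/p}+t/p)$. This gives the moment bound. Polarization gives $\|\wt U\wt U^\top-\E\wt U\wt U^\top\|_\infty\le C\rho_0$ with probability at least $1-p^{-4}$. Together with $\Pp(\kappa>C)\le p^{-4}$, this proves \eqref{rip}. \qed

\medskip
For real symmetric $A$, define the complex symmetric matrices
\[
G(A)=(XX^\top-A-\ii I)^{-1},\quad N(A)=I+\ii G(A),\quad H(A)=I-X^\top G(A)X .
\]
We have $\|G(A)\|_2\le1$ and $\nabla\Ll_\phi(A)=-\re G(A)$.

\begin{lemma}\label{det}
If $\|A\|_2\le1$, then for every $v$,
\[
\max\bigl(\|N(A)v\|,\|JX^\top G(A)v\|\bigr)\le\sqrt2\,(\|\Pi v\|+\|A\|_2\|v\|).
\]
Moreover, $H(0)=(I+\ii X^\top X)^{-1}$, $\|JH(0)J\|_2\le\sqrt2$ and $\|J(H(A)-H(0))J\|_2\le4\|A\|_2$.
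\end{lemma}

\paragraph{Proof} For $A=0$, use the singular value decomposition of $X$ and, for $t\ge0$,
\[
\frac{t^2}{1+t^2}\le\frac{t(1+t)}{1+t^2}\le\frac{2t}{1+t},\qquad \frac{1+t}{|1+\ii t|}\le\sqrt2 .
\]
The general case follows from $G(A)=G(0)+G(0)AG(A)$. \qed

\begin{lemma}\label{score}
There are deterministic $a,c$, with $|a|\le C/\tau$ and $1/(2\tau)\le c\le C\theta$, such that
\[
\|\nabla\Ll_\phi(aI+cS^*)\|_\infty\le C\rho_0
\]
with probability at least $1-p^{-3}$. If $r=0$, then $a=0$.
\end{lemma}

\paragraph{Proof} \emph{Choice of $a$ and $c$.} Let $\wh m_s(A)=\tr(\Lambda_sH(A)\Lambda_s^\top)$ and $m_s(A)=\E\wh m_s(A)$. For $\|A\|_2\le1$, the preceding lemmas give
\[
|m_1(A)|\le C\|\Lambda_1\|_F^2\le C/\tau,\quad |m_2(A)|\le C\theta,\quad |m_2(A)-m_2(0)|\le C\theta\|A\|_2 .
\]
These functions are continuous by dominated convergence. Brouwer's theorem on the rectangle $|a|\le C/\tau$, $|c|\le C\theta$ provides $A=aI+cS^*$ with
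\begin{equation}\label{fix}
a=\re m_1(A),\qquad c=\re m_2(A).
\end{equation}
If $r=0$, then $m_1=0$ and so $a=0$.

The matrix $\re H(0)=(I+(X^\top X)^2)^{-1}$ is positive definite and dominates $I-X^\top X$. Discarding the observations in $\mathcal O$, we get
\[
\re m_2(0)\ge\sum_{k\notin\mathcal O}\frac{\xi_k^2}{n\tau}\bigl(1-\E\|Xe_k\|^2\bigr)
\ge\frac1\tau-\frac M{n\tau}\cdot\frac{Cp}\tau\ge\frac{1-C\varepsilon_*}\tau .
\]
Hence $c\ge(1-C\varepsilon_*)/\tau-C\theta(|a|+|c|)$, and so $c\ge1/(2\tau)$. From now on we omit the argument $A$.

\emph{The mean.} Let $V_s=\Lambda_sX^\top G$, so that $\|V_s\|_2\le C\kappa/\sqrt p$. Differentiation gives
\begin{equation}\label{dG}
\mathrm dG=-G(\mathrm dX\,X^\top+X\,\mathrm dX^\top)G,\qquad
\mathrm d\wh m_s=-2\tr(V_s\,\mathrm dX\,H\Lambda_s^\top).
\end{equation}
The gradient of $\wh m_s$ with respect to $Z_t$ thus has norm at most
\[
C\|V_s\|_2\|\Lambda_tH\Lambda_s^\top\|_F\le C\kappa^3/p .
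\]
By \eqref{pisier}, $\E|\wh m_s-m_s|\le C/p$. Gaussian integration by parts, using \eqref{dG}, yields
\[
\E[UX^\top G]=\sum_s\Psi_s\,\E[\wh m_sG-V_s^\top V_s]=(m_1I+m_2S^*)\,\E G+O(1/p),
\]
where the remainder is in spectral norm. Also, $XX^\top G=I+(A+\ii I)G$ and $(I-P_0)X=(I-P_0)U$. Therefore
\[
(I-P_0)(T\,\E G-I)=O(1/p),\qquad T=m_1I+m_2S^*-A-\ii I .
\]
By \eqref{fix}, $T=-\ii\,(I-\im(m_1)I-\im(m_2)S^*)$. Thus $T^{-1}$ is purely imaginary and $\|T^{-1}\|_{1,v}\le2$.

The matrix $\Xi=T(\E G)T-T$ is symmetric and has bounded spectral norm, and $(I-P_0)\Xi=O(1/p)$. Hence $\Xi=P_0\Xi P_0+O(1/p)$, and \eqref{sizes} gives $\|\Xi\|_\infty\le C\rho_0$. Since $\E G=T^{-1}+T^{-1}\Xi T^{-1}$, we conclude that $\|\re\E G\|_\infty\le C\rho_0$.

\emph{The fluctuations.} By \eqref{dG} and Lemma \ref{det}, the gradient of $G_{ij}$ has norm at most
\[
C\kappa p^{-1/2}\bigl(\|\Pi e_i\|+\|\Pi e_j\|+\|A\|_2\bigr).
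\]
For $q=10\ln p$, its $L^q$ norm is at most $C\sqrt{\theta/p}$. Inequality \eqref{pisier}, Markov's inequality and a union bound give $\|G-\E G\|_\infty\le C\rho_0$ with the stated probability. \qed

\section{Proofs of theorems and corollaries}\label{appB}

\subsection*{Proof of Theorem \ref{upper}}

Work on the events of \eqref{rip} and Lemma \ref{score}. Let $A=aI+cS^*$, and let $\Omega$ be the support of $S^*$, which contains the diagonal. The resolvent identity gives
\begin{equation}\label{diff}
\nabla\Ll_\phi(S_1)-\nabla\Ll_\phi(S_2)=\re\bigl[(I-N(S_1))(S_1-S_2)(I-N(S_2))\bigr],
\end{equation}
where $\|I-N(S_j)\|_2\le1$.

\emph{Existence.} Minimize the objective over the compact set of matrices $A+D$, where $D$ is symmetric, supported on $\Omega$, and $\|D\|_\infty\le2\rho$. By \eqref{sizes}, these matrices satisfy $\|A+D\|_{1,v}\le C\sqrt\theta<R$. By \eqref{rip} and Lemma \ref{det}, all columns of $N(A)$ and $N(A+D)$ have norm at most $C\sqrt\theta$. Since $\|De_j\|\le2\sqrt d\,\rho$ and $\|D\|_2\le2d\rho$, identity \eqref{diff} yields
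\[
\|\nabla\Ll_\phi(A+D)-D\|_\infty\le C\rho_0+C(\sqrt{d\theta}+d\theta)\rho\le\rho/2 .
\]
If $|D_{ij}|=2\rho$ at a minimizer, the corresponding gradient entry has the sign of $D_{ij}$ and modulus at least $3\rho/2$. Moving $D_{ij}=D_{ji}$ towards zero would then lower the objective. So the bound on $D$ is inactive.

Outside $\Omega$, the gradient entries are at most $\rho/2$ in modulus. The minimizer $\wh S$ therefore satisfies $\nabla\Ll_\phi(\wh S)+\rho\wh Z=0$, where $\wh Z$ is a subgradient of the off-diagonal $\ell_1$-norm and $|\wh Z_{ij}|\le1/2$ outside $\Omega$. It recovers $S^*$ within $2\rho/c\le4\rho\tau\le C_2M\sqrt{\ln(p)/m}$.

\emph{Uniqueness.} Let $\wt S$ be any stationary point, and now put $D=\wt S-\wh S$. For some subgradient $\wt Z$ at $\wt S$, we have $\langle\nabla\Ll_\phi(\wt S)+\rho\wt Z,D\rangle\le0$. Hence
\begin{equation}\label{mono}
\langle\nabla\Ll_\phi(\wt S)-\nabla\Ll_\phi(\wh S),D\rangle\le-\rho\langle\wt Z-\wh Z,D\rangle\le-\tfrac\rho2\|D_{\Omega^c}\|_1 .
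\end{equation}
By \eqref{diff}, the left side is at least $\frac12\|D\|_F^2-\|N(\wt S)D\|_F^2-\|N(\wh S)D\|_F^2$. Apply Lemma \ref{det} and \eqref{rip} to each column of $D$, noting that
\[
\|De_j\|_1^2\le2d\|De_j\|^2+2R\|D_{\Omega^c}e_j\|_1 .
\]
The left side of \eqref{mono} is then at least
\[
\bigl(\tfrac12-C(\theta+R^2+d\rho_0)\bigr)\|D\|_F^2-CR\rho_0\|D_{\Omega^c}\|_1
\ge\tfrac14\|D\|_F^2-\tfrac\rho4\|D_{\Omega^c}\|_1 .
\]
This forces $D=0$. \qed

\subsection*{Proof of Theorem \ref{lower}}

Take $x$ from Proposition \ref{ode}. Let $\theta_0>0$ be small, and set $M=\theta_0^{-6}$ and $\eta=\theta_0^2$. In this proof, $C$ may depend on $\phi,x,R,\beta$, but not on $\theta_0$, $\tau$ or $p$. We write $O_*(t)$ for a quantity bounded in norm by $Ct$ outside an exceptional event. A bounded number of such events occur, and $C$ is chosen so that their total probability is at most $\beta/2$.

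\emph{Step 1: the scales.} Give $\lceil p/M\rceil$ observations the squared scale $M$. Give $k$ further observations, which form $\mathcal O$, the squared scale shown below. Set all other scales to zero.
\begin{center}
\begin{tabular}{llll}
\hline
Case & Used for & $k$ & Squared scale\\
\hline
I & (i), and (ii) with $\tau\le M/\theta_0^2$ & $\lceil\theta_0p\rceil$ & $x\tau$\\
II & (ii) with $M/\theta_0^2<\tau\le p$ & $\lceil Mp/(\theta_0\tau)\rceil$ & $x\tau$\\
III & (ii) with $\tau>p$ & $\lceil p^{2/3}\rceil$ & $p^{1/3}$\\
\hline
\end{tabular}
\end{center}
For small $\theta_0$ and large $p$, Assumption \ref{tails} holds, and so does the moment bound in (ii). Write $W=\Sigma_n/\tau$.

In Cases I and II, put $\theta=k/p$ and $\omega=\theta^2+\theta/\sqrt k$. Then $\theta\le2\theta_0$, $k\ge1/\theta_0$ and $\omega/\theta\ge p^{-1/3}$. The accuracy in the statement is therefore at most $\theta_0\omega/\theta$. Moreover,
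\[
W=xYY^\top+W_b,\qquad \rk W_b\le2p/M,\qquad \|W_b\|_2=O_*(M/\tau),
\]
where $Y$ has $k$ independent $N(0,S^*/p)$ columns and is independent of $W_b$. In Case II, $\|W_b\|_2=O_*(\theta_0\theta)$. Since $\tr S^*=p$, standard Gaussian matrix bounds give
\begin{equation}\label{gram}
Y^\top Y=I+O_*(\sqrt\theta),\qquad Y^\top S^*Y=\tfrac13\tr(S_0^2)\,I+O_*(\sqrt\theta).
\end{equation}

From now on, suppose that a solution $\wh S$ attains the stated accuracy. Then $\wh S=A+D$, where $A=aI+cS^*$, $c>0$, and $D$ is block diagonal with $\|D\|_2$ at most $3c$ times that accuracy.

\emph{Step 2: the solution is small.} Put $s=|a|+c$. Each block of $\wh S$ has norm between $s/C$ and $Cs$. Suppose that $W$ is the sum of two positive semidefinite matrices, one of rank $q\le p/24$ and one of norm $\zeta$. We compare $\Ll_\phi(\wh S)$ with $\Ll_\phi(0)$.

The top $q$ eigenvalues of $W$ and $W-\wh S$ differ by at most $Cs$. The other eigenvalues of $W$ lie in $[0,\zeta]$. By singular value interlacing, at least $p/3-2q\ge p/4$ of the other eigenvalues of $W-\wh S$ have modulus at least $s/C-\zeta$. Thus $\Ll_\phi(\wh S)\le\Ll_\phi(0)$ implies
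\[
\phi\bigl((s/C-\zeta)_+\bigr)\le Csq/p+C\zeta^2 .
\]
We have $\phi(t)\ge\min(t,t^2)/C$ on $[0,R]$, and on $[0,\infty)$ if $\phi$ is convex. Hence $s\le C(q/p+\zeta)$ whenever $q/p+\zeta$ is small.

In Case I, take $q\le2\theta p$ and $\zeta=0$. In Case II, take $q=k$ and $\zeta=\|W_b\|_2$. In both cases,
\begin{equation}\label{small}
s=O_*(\theta),\qquad \|D\|_2=O_*(\theta_0\omega).
\end{equation}
In Case III, take $q=0$, which gives $s\le C\|W\|_2=O_*(p^{1/3}/\tau)$.

\emph{Step 3: two estimating equations.} Choose one of the diagonal blocks uniformly at random, independently of the data. Write $[F]$ for that $3\times3$ block of a matrix $F$. For $3\times3$ matrices, define
\[
\chi_1(F)=F_{23}-F_{12},\qquad \chi_2(F)=F_{12}-2F_{13}+F_{23}.
\]
Direct computation gives $\chi_1(S_0)=1/5$, $\chi_2(S_0)=0$ and $\chi_2(S_0^2)=1/50$.

By Step 2, $\wh S$ is interior to the feasible set. Its off-diagonal entries within each block are positive. By stationarity, the corresponding entries of $\psi(W-\wh S)$ all equal $\rho$. Whatever $\rho$ is,
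\begin{equation}\label{eqs}
\chi_1[\psi(W-\wh S)]=\chi_2[\psi(W-\wh S)]=0 .
\end{equation}

\emph{Step 4: reduction to a polynomial in Cases I and II.} Let $W_c=0$ in Case I and $W_c=W_b$ in Case II. Put $V=YY^\top$ and $\Delta=xV+W_c-\wh S$. By \eqref{gram} and \eqref{small}, every eigenvalue of $\Delta$ is within $C\theta$ of $0$ or within $C\sqrt\theta$ of $x$.

For bounded $t$ and all real $u$, we have $|\psi(u)-\psi(t)|\le C|(u-\ii)^{-1}-(t-\ii)^{-1}|$. In Case I, expanding in the two eigenbases therefore gives
\[
\|\psi(W-\wh S)-\psi(\Delta)\|_F^2\le C\|(W-\wh S-\ii I)^{-1}-(\Delta-\ii I)^{-1}\|_F^2\le C\rk W_b .
\]
By Markov's inequality over the choice of block, $[\psi(W-\wh S)-\psi(\Delta)]=O_*(M^{-1/2})=O_*(\theta_0\omega)$. In Case II this difference is zero.

Let $P$ be the polynomial of degree at most five that agrees with $\psi$ to second order at $0$ and at $x$. Since $\psi$ is odd, $P(t)=t+O(t^3)$. On the spectrum of $\Delta$, Taylor's theorem gives $|\psi(t)-P(t)|\le\delta(\theta^2+\theta t^2)$, where $\delta\ge\sqrt{\theta_0}$ tends to zero with $\theta_0$. For $j$ in the chosen block, $\|\Delta e_j\|^2=O_*(\theta)$. Hence $[\psi(\Delta)-P(\Delta)]=O_*(\delta\theta^2)$. Removing $D$ by \eqref{small}, we obtain
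\begin{equation}\label{poly}
[\psi(W-\wh S)]=[P(xV+W_c-A)]+O_*(\delta\omega).
\end{equation}

\emph{Step 5: expansion.} Let $y$ consist of the three rows of $Y$ in the chosen block, so that $yy^\top=\theta S_0+O_*(\theta/\sqrt k)$. Expand \eqref{poly} into words in the letters $V$, $A$ and $W_c$. Each word is a polynomial in $(a,c)$, so the following bounds hold uniformly over $|a|+c\le C\theta$.

\begin{itemize}
\item \emph{Powers of $V$.} Write $Y^\top Y=I+F+y^\top y$, where $F=O_*(\sqrt\theta)$ is independent of $y$. With $F_h=(I+F)^{h-1}-I$,
\[
[V^h]=yy^\top+yF_hy^\top+(h-1)(yy^\top)^2+O_*(\theta^{5/2}).
\]
Given $F$, the second term has mean $p^{-1}\tr(F_h)S_0$, which $\chi_2$ annihilates. Its entries have standard deviation at most $C\|F_h\|_F/p=O_*(\theta^{3/2}/\sqrt k)$. Thus
\[
\chi_2[V^h]=\chi_2(yy^\top)+(h-1)\theta^2/50+O_*(\delta\omega).
\]
Also, $[V^h]=\theta S_0+O_*(\delta\theta)$.

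\item \emph{One $A$, at an end.} Since $A$ is block diagonal, $\chi_2[AV^h]$ and $\chi_2[V^hA]$ both equal $c\theta/50+O_*(\delta\omega)$ for $h\ge1$.

\item \emph{One $A$, between powers of $V$.} By \eqref{gram}, the block is $(a+\frac c3\tr S_0^2)\,yy^\top+O_*(\theta^{5/2})$. Its $\chi_2$ value is $O_*(\delta\omega)$.

\item \emph{Other words without $W_c$.} We have $\chi_2[A]=0$, and $A^2$ has coefficient zero. Every longer word with at least two letters $A$ has block $O_*(\theta^{5/2})$.

\item \emph{Words containing $W_c$.} The variable $\chi_2[W_c]$ is centred, with standard deviation at most $C\theta_0\theta/\sqrt p$. A longer word without $V$ is $O_*(\theta_0\theta^2)$. The same bound holds for the block of a word containing $V$. Indeed, its outermost factors $Y$ and $Y^\top$ each contribute $\sqrt\theta$, because $\|Y^\top v\|=O_*(\sqrt\theta\,\|v\|)$ for $v$ independent of $Y$.
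\end{itemize}

Summing with the coefficients of $P$ gives
\begin{align}
\chi_1[\psi(W-\wh S)]&=\tfrac15\bigl(\theta\psi(x)-c\bigr)+O_*(\delta\theta),\label{e1}\\
\chi_2[\psi(W-\wh S)]&=\psi(x)\chi_2(yy^\top)+\frac{\theta^2}{50}\bigl(x\psi'(x)-\psi(x)\bigr)\nonumber\\
&\qquad-\frac{2c\theta}{50}\Bigl(\frac{\psi(x)}x-1\Bigr)+O_*(\delta\omega).\label{e2}
\end{align}
By \eqref{eqs} and \eqref{e1}, $c=\theta\psi(x)+O_*(\delta\theta)$. Substituting in \eqref{e2}, we find
\[
Q:=\psi(x)\chi_2(yy^\top)+\frac{\theta^2}{50}\,\mathcal B_\psi(x)=O_*(\delta\omega).
\]

The variable $\chi_2(yy^\top)$ is centred, and its variance is a positive constant times $\theta^2/k$. Since $\psi(x)$ and $\mathcal B_\psi(x)$ are non-zero, $\|Q\|_{L^2}\ge\omega/C$. Every non-zero polynomial $Q$ of degree at most two in Gaussian variables satisfies
\begin{equation}\label{cw}
\Pp\bigl(|Q|\le t\|Q\|_{L^2}\bigr)\le C\sqrt t
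\end{equation}
(Carbery and Wright, 2001). The stated accuracy is therefore attained with probability at most $\beta/2+C\sqrt\delta$. This is at most $\beta$ for small $\theta_0$.

\emph{Step 6: Case III.} Here $\|W-\wh S\|_2=O_*(p^{1/3}/\tau)$. Since $\psi(t)=t+o(t^2)$ and $\tau>p$,
\[
\psi(W-\wh S)=W-\wh S+o(p^{-1/3}/\tau).
\]
As $[W]=O_*(1/\tau)$, the first equation in \eqref{eqs} gives $c=O_*(1/\tau)$. For large $p$, the second then gives $\chi_2[W]=O_*(\eta p^{-1/3}/\tau)$. But $\chi_2[W]$ is a Gaussian quadratic form with standard deviation at least $\sqrt k\,p^{1/3}/(Cp\tau)\ge p^{-1/3}/(C\tau)$. By \eqref{cw}, the probability is at most $\beta/2+C\sqrt\eta\le\beta$. \qed

\subsection*{Proof of Corollary \ref{cor}}

(a) Minimizing \eqref{fro} over $L$ and rescaling $S$ by $\tau$ gives the convex admissible loss with score $\psi(t)=\max(-1,\min(t,1))$. The preceding proof uses only $\Ll_\phi(\wh S)\le\Ll_\phi(0)$ and the off-diagonal stationarity equations. A diagonal penalty affects neither.

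Under the constraint $L\succeq0$, the resulting loss dominates Huber's and agrees with it on $[-1,\infty)$. Thus $\Ll_\phi(\wh S)\le\Ll_\phi(0)$ still holds. Step 2 then gives $W-\wh S\succ-I$, so the stationarity equations also agree.

(b) An admissible score is bounded and has $\psi'(0)=1$. It therefore has a $C^2$ point $x>0$ with $\psi(x)>0$ and $x\psi'(x)\ne\psi(x)$. Use this $x$ in Step 1.

In Cases I and II, expansions \eqref{e1} and \eqref{e2} hold with $\wh S=0$ and $c=0$. If $\psi(W)$ attains accuracy $\eta'$, then $|\chi_2[\psi(W)]|\le C\eta'|\chi_1[\psi(W)]|=O_*(\eta'\theta)$. Hence
\[
\psi(x)\chi_2(yy^\top)+\frac{\theta^2}{50}\bigl(x\psi'(x)-\psi(x)\bigr)=O_*(\delta\omega),
\]
and \eqref{cw} applies as before. In Case III, the same comparison of $\chi_2$ with $\chi_1$ gives the bound on $\chi_2[W]$ in Step 6. \qed

\end{document}
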